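# Sharp thresholds for clustering matrix normal data with low-rank contrasts and a common covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with sharp constants, how much low-rank structure can help in clustering images. We first consider two balanced Gaussian clusters with known covariance, whose mean difference lies in an arbitrary compact set of subexponential radius. Up to an exponentially small remainder and arbitrarily small relative changes in the exponent and the sample size, the minimax misclustering exponent is one eighth of the signal energy that the best denoiser can recover. We then treat a fixed number of $r\times p$ matrix normal clusters with a common unknown separable covariance, separated in their leading $s$ singular values. We assume $r\asymp p$, $s=o(p)$, $\log^2p\ll n$ and $\log n\ll p$. The exponent has two explicit branches, one on each side of a spectral phase transition, and it yields the sharp threshold for exact recovery. For two balanced clusters of square images, the critical squared Mahalanobis separation is

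$$\frac{\left(\sqrt{2\log n}+\sqrt{2\log n+4sp/n}\right)^2}{\sqrt{1+s^2/(2n\log n)}}.$$

The general procedure searches over all labelings. For two clusters with known covariance and $s\gg\sqrt n$, the threshold is attained in polynomial time.

**Keywords:** clustering; denoising; exact recovery; low rank; matrix normal distribution; minimax risk

## 1 | INTRODUCTION

A trial in a brain signal experiment is naturally recorded as a matrix, indexed for example by electrode and time. One trial often has more entries than the experiment has trials. Grouping such data is feasible at realistic signal levels only if their structure is used, and low rank is among the most common structures to assume.

Our starting point is Gao *et al.* (2021), who added $\ell_1$, $\ell_2$ and nuclear norm penalties to the matrix normal mixture of Viroli (2011). In their stroke study, the nuclear norm raised the adjusted Rand index from 0.507 to 1.000. Their consistency theorem fixes the image size and lets the penalty vanish, so it cannot explain such a gain. Their work raises three questions: (a) How does a gain in denoising the cluster means translate into a gain in clustering? (b) How weak can a low-rank difference between clusters be and still permit recovery? (c) At what rank does the structure stop helping?

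Sharp answers are known for unstructured means. Ndaoud (2022) found the optimal exponent and the exact recovery threshold for two spherical clusters, and Chen and Yang (2021) extended the threshold to more clusters. For low-rank means in white noise, Lyu and Xia (2023) found estimation rates. The closest work is Lyu and Xia (2022), who attained the misclustering rate $\exp\{-(1+o(1))\Delta^2/8\}$ at separation $\Delta$. They require at least $\Delta^2\gg sp/n$, and in that range estimating the means has no first-order cost. Mai *et al.* (2022) allow an unknown separable covariance, under sparsity and a good initialization. Exact Bayesian formulas exist for rank-one tensors when $n$, $r$ and $p$ are proportional (Barbier *et al.*, 2017). To our knowledge, no sharp clustering threshold has been established in the range where low rank changes the answer.

Theorem 1 answers (a) for two balanced clusters with known covariance and any compact class of contrasts of subexponential radius. The clustering exponent is one eighth of the energy that can be recovered by denoising. Theorem 2 and Corollary 1 answer (b) and (c) for ranks $s=o(p)$, comparable dimensions and a common unknown covariance, under mild growth conditions on $n$. Two consequences stand out.

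- For two clusters with $s^2\ll n$ and $n\log n\ll sp$, performance jumps from random guessing to exact recovery at one explicit separation.
- Once $s\gg\sqrt{n\log n}$, low rank no longer improves the exact recovery threshold, although $s$ may still be far smaller than $p$.

The main new tool is a lower bound that holds for every prior and involves only the norm of the posterior mean. It compares two labelings with an intermediate law, as is common in community detection (Yun and Proutière, 2016). Our intermediate law erases the signal in one observation and slightly amplifies it in all the others, which makes the comparison exactly computable. Other ingredients are borrowed. Enumerating labelings appears in Ashtiani *et al.* (2018), validating clusters by prediction in Tibshirani and Walther (2005), and aligning held-out classifiers in Gao *et al.* (2017). The spectral transition is that of Baik *et al.* (2005) and Benaych-Georges and Nadakuditi (2012); see Huang (2018) for growing rank. Our calculation below the transition is related to the likelihood ratio and Chebyshev expansions used for spike detection (Onatski *et al.*, 2014; Jung *et al.*, 2023).

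Gao *et al.* (2021) let the covariance vary between clusters. Our lower bounds apply to that larger model, but our upper bounds require a common covariance.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Web Appendices that follow the references.

## 2 | METHOD

### 2.1 | Matrix normal mixture and separation

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d., with unobserved labels $Z_i\in\{1,\dots,K\}$ and

$$Y_i\mid Z_i=k\ \sim\ MN_{r,p}(M_k,U,V).$$

Thus $Y_i=M_{Z_i}+U^{1/2}G_iV^{1/2}$. Here and below, the letter $G$ denotes a matrix of independent standard normal entries. The number $K\ge2$ is fixed and known. Every mixing weight is at least a known constant $w\le 1/K$, and we take $w=1/2$ when $K=2$. Put

$$m=wn/2,\qquad D_{kl}=U^{-1/2}(M_k-M_l)V^{-1/2}.$$

We call $D_{kl}$ a contrast. The number $m$ is the effective sample size for estimating it.

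Write $\|\cdot\|$ for the Frobenius norm, $\sigma_j(\cdot)$ for the decreasing singular values, and $\|D\|_{(s)}^2=\sum_{j\le s}\sigma_j(D)^2$. Let $\mathcal P(s,\Delta)$ be the class of these mixtures with arbitrary positive definite $U,V$ and

$$\|D_{kl}\|_{(s)}\ge\Delta\qquad\text{for all }k\ne l.$$

The class contains all mixtures whose contrasts have rank at most $s$ and norm at least $\Delta$. It also allows approximately low-rank contrasts and an arbitrary background image.

The loss of a clustering is the fraction of wrong labels, minimized over renamings. Its minimax expectation over a class is denoted by $R$. *Exact recovery is possible* if some procedure has zero loss with probability tending to one, uniformly over the class.

### 2.2 | Recoverable energy

Consider denoising $D$ from $\sqrt m D+G$. For a prior $\pi$ and a compact set $\Theta$, define

$$\mathcal E_m(\pi)=E\left\|E(D\mid \sqrt mD+G)\right\|^2,\qquad \mathcal E_m(\Theta)=\inf_{\pi\text{ on }\Theta}\mathcal E_m(\pi).$$

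The minimax theorem (Fan, 1953) gives

$$\mathcal E_m(\Theta)=\sup_{\widehat D}\ \inf_{D\in\Theta}\left\{\|D\|^2-E\|\widehat D-D\|^2\right\}.\tag{1}$$

Indeed, estimators may be restricted to a ball containing $\Theta$. The averaged payoff is then concave in $\widehat D$, and is affine and continuous on the compact set of priors. If all elements of $\Theta$ have norm $\Delta$, then $\mathcal E_m(\Theta)$ equals $\Delta^2$ minus the minimax mean squared error.

### 2.3 | Clustering by cross-validated margins

Fix $\eta\in(0,1/2)$, and put $L=\lceil8/\eta\rceil$ and $n_0=\lceil(1-\eta)wn\rceil$. A *direction rule* maps two samples of size $n_0$ to an $r\times p$ matrix $B$. The margin of $B$ between clusters $k$ and $l$ is

$$|\langle B,M_k-M_l\rangle|\,/\,\|U^{1/2}BV^{1/2}\|,$$

with value zero if $B=0$. Given a finite list of rules, the procedure has four steps.

**I. (Splitting)** Cut the sample into nearly equal blocks $J_0,\dots,J_L$. For each $j=1,\dots,L$, run Steps II and III on the observations outside $J_0\cup J_j$. Divide these into $L$ folds of a common size $N$, ignoring fewer than $L$ leftovers.

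**II. (Scoring)** Consider every labeling $z$ that uses each label at least $(1-\eta/4)wN$ times in each fold. Given a fold, a pair $k<l$ and a rule, compute $B$ from the first $n_0$ observations with each of the two labels outside the fold. Inside the fold, let $\bar x_k$ and $v_k$ be the mean and standard deviation of $\langle B,Y_i\rangle$ over the observations labeled $k$. Set

$$T=|\bar x_k-\bar x_l|/\max(v_k,v_l),$$

with $T=0$ if $B=0$. The score of $z$ is the minimum, over folds and pairs, of the maximum of $T$ over rules.

**III. (Selection)** Choose a labeling with the largest score. For each pair, take the best rule for the first fold and compare $\langle B,Y\rangle$ with $(\bar x_k+\bar x_l)/2$. The classifier $f_j$ assigns to $Y$ the label that wins all its comparisons, or label 1 if there is none.

**IV. (Assembly)** Rename the outputs of each $f_j$ to maximize agreement with $f_1$ on $J_0$. Label $J_j$ by $f_j$, and label $J_0$ by $f_1$.

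### 2.4 | Spectral filters

Put $\kappa=(rp)^{1/4}$ and $b=(r+p)/\sqrt{rp}$. Given two samples with means $\bar Y$ and $\bar Y'$, let $\widehat U,\widehat V$ be the matrix normal maximum likelihood estimates from the first sample. Form

$$X=\kappa^{-1}\sqrt{n_0/2}\;\widehat U^{-1/2}(\bar Y-\bar Y')\widehat V^{-1/2}.$$

A filter keeps the singular vectors of $X$ and changes its singular values. If the result is $B$, the associated rule returns $\widehat U^{-1/2}B\widehat V^{-1/2}$. We use three kinds of filter, with $q$ ranging over $1,\dots,\min(r,p)$.

- *Truncation at rank $q$* keeps the $q$ largest singular values.
- *Shrinkage at rank $q$* keeps the same values and replaces each $\sigma$ by $\omega(\sigma)=\sigma^{-1}\{(\sigma^2-b)^2-4\}^{1/2}\,1\{\sigma^2>b+2\}$. This is the shrinker of Shabalin and Nobel (2013) and Gavish and Donoho (2017).
- *The Chebyshev filter*, with parameters $t<1$ and $k_0$, caps each singular value at $\sqrt{b+2}+3$ and then applies $\sigma\mapsto\sigma\sum_{k=0}^{k_0}t^k\varphi_k(\sigma^2-b)$.

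The polynomials $\varphi_k$ are defined by $\sum_k\varphi_k(x)\zeta^k=(1-x\zeta+\zeta^2)^{-1}$. They are orthonormal for the semicircle law on $[-2,2]$. The last filter is needed when the signal creates no outlying singular value. It uses the whole spectrum, so its output is not of low rank.

## 3 | THEORY

We first relate clustering to denoising for a general class of contrasts.

**Theorem 1.** *Let $K=2$ with equal weights, and let $U,V$ be known. Consider all mixtures with $D_{12}$ in a compact set $\Theta$. For each $\eta\in(0,1/2)$ there are constants $c,C>0$, depending only on $\eta$, with the following property. If $n\ge C$ and $\sup_{D\in\Theta}\|D\|\le e^{cn}$, then in every dimension*

$$c\exp\left\{-\frac{1+\eta}{8}\,\mathcal E_{(1+\eta)m}(\Theta)\right\}\ \le\ R\ \le\ C\exp\left\{-\frac{1-\eta}{8}\,\mathcal E_{(1-\eta)m}(\Theta)\right\}+Ce^{-cn}.$$

The set $\Theta$ may encode sparsity, smoothness, low rank or any combination of these. By (1), at a fixed separation, each unit of minimax mean squared error saved by a structural assumption adds $1/8$ to the clustering exponent.

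We next compute the exponent for $\mathcal P(s,\Delta)$, where the covariance is unknown. Assume that

$$n,p\to\infty,\qquad r\asymp p,\qquad 1\le s=o(p),\qquad \log^2p=o(n),\qquad \log n=o(p).\tag{2}$$

Define

$$t=\frac{m\Delta^2}{s\sqrt{rp}},\qquad g(t)=\frac{(t-1/t)^2}{t+1/t+b}\,1\{t>1\},$$

and

$$\Gamma=\frac{\gamma(t)}m,\qquad \gamma(t)=\begin{cases}\dfrac{s^2t^2}{1-t^2},&t<1,\\[2mm] s\sqrt{rp}\;g(t),&t>1.\end{cases}\tag{3}$$

**Theorem 2.** *Assume (2), and let $t$ stay bounded away from 1; it may tend to $0$ or $\infty$. Let $R$ be the minimax risk over $\mathcal P(s,\Delta)$, and fix any $\eta,C>0$.*

*(a) There is $c>0$ such that $R\ge c\exp\{-(1+\eta)\Gamma/8\}$ for large $n$. If $K=2$ and $\Gamma\to0$, then $R\to1/2$.*

*(b) If $\Gamma\to\infty$, then $R\le\exp\{-(1-\eta)\Gamma/8\}+n^{-C}$ for large $n$.*

*In particular, $R=\exp\{-(1+o(1))\Gamma/8\}$ when $\Gamma\to\infty$ and $\Gamma=O(\log n)$.*

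No bound on the condition numbers of $U$ and $V$ is needed. The lower bound already holds for known identity covariance and, when $K=2$, for contrasts of rank exactly $s$. As $t\to\infty$ we have $\Gamma\sim\Delta^2$, the rate of Lyu and Xia (2022). As $t\to0$ we have $\Gamma\sim m\Delta^4/(rp)$, the high-dimensional rate of Ndaoud (2022). Formula (3) describes the range between them.

Let $t_+>1$ solve $s\sqrt{rp}\,g(t_+)=8m\log n$, and put

$$t_-=\left(1+\frac{s^2}{8m\log n}\right)^{-1/2},\qquad \Delta_*^2=\frac{s\sqrt{rp}}m\,t_-t_+.\tag{4}$$

**Corollary 1.** *Assume (2), and fix $\eta\in(0,1)$.*

*(a) Exact recovery over $\mathcal P(s,\Delta)$ is possible if $\Delta^2\ge(1+\eta)\Delta_*^2$, and impossible if $\Delta^2\le(1-\eta)\Delta_*^2$.*

*(b) Suppose $K=2$, $s^2=o(n)$ and $n\log n=o(sp)$. Then $\Delta_*^2\sim4s\sqrt{rp}/n$, and $R\to1/2$ if $\Delta^2\le(1-\eta)\Delta_*^2$.*

For $K=2$ and $r=p$, equation (4) is the formula in the abstract. Table 1 lists its regimes.

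**TABLE 1.** Exact recovery threshold for two balanced clusters of $p\times p$ images, under (2)

| Rank | $\Delta_*^2$, up to a factor $1+o(1)$ |
|---|---|
| $s\ll n\log n/p$ | $8\log n$ |
| $s\asymp n\log n/p$ | $(\sqrt{2\log n}+\sqrt{2\log n+4sp/n})^2$ |
| $n\log n/p\ll s\ll\sqrt{n\log n}$ | $4sp/n$ |
| $s\asymp\sqrt{n\log n}$ | $(4sp/n)\{1+s^2/(2n\log n)\}^{-1/2}$ |
| $s\gg\sqrt{n\log n}$ | $4p\sqrt{2\log n/n}$ |

The first row is the threshold with known parameters. The last is Ndaoud's threshold without any structure.

The procedure of Section 2.3 takes time exponential in $n$. The search can be avoided when principal components give a rough start.

**Theorem 3.** *In the setting of Theorem 2(b), let $K=2$, let $U,V$ be known, and suppose $\Delta^2/(1+p/\sqrt n)\to\infty$. Then the bound of Theorem 2(b) is attained by a randomized procedure using polynomially many arithmetic operations and singular value decompositions. The condition on $\Delta$ is automatic if $s/\sqrt n\to\infty$.*

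Some such condition is expected. Lyu and Xia (2022) give low-degree evidence that low-rank clustering is computationally hard below the spectral scale.

## 4 | CONCLUDING REMARKS

Under the assumptions above, the value of regularization for clustering can be stated exactly: (a) for two clusters with known covariance, it equals its value for denoising; (b) for low-rank contrasts, it is given by (3), whether or not the common separable covariance is known; and (c) the rank at which it disappears is set by the sample size rather than the image size.

Several cases are not covered. These are the exponent in the critical window $t\to1$, explicit formulas for $s\asymp p$ or very elongated images, and upper bounds with cluster-specific covariances. We also do not claim that the penalized EM algorithm of Gao *et al.* (2021) attains these limits.

# SUPPORTING INFORMATION

## Web Appendix A | A lower bound for every prior

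Let $\theta$ be a bounded random matrix, and let $\xi_u=u\theta+\mathsf B_u$, where $\mathsf B$ is an independent Brownian motion. Put

$$\Lambda_u(x)=E\exp\{\langle\theta,x\rangle-u\|\theta\|^2/2\}.$$

The function $\log\Lambda_u$ is convex. Its gradient at $\xi_u$ is the posterior mean $\widehat\theta_u$, which is a martingale. Hence $J(u)=E\|\widehat\theta_u\|^2$ is nondecreasing. The identity of Guo *et al.* (2005) reads

$$F(u):=E\log\Lambda_u(\xi_u)=\frac12\int_0^uJ(v)\,dv.\tag{A.1}$$

**Lemma 1.** *Let $D$ have a bounded prior $\pi$. Let $Y_i=\epsilon_iD/2+G_i$, $i=0,\dots,N$, with independent uniform signs $\epsilon_i$. Put $\mathcal E=\mathcal E_{(N+3)/4}(\pi)$ and $x_0=(1+1/N)\mathcal E/8+\sqrt{\mathcal E}/2$.*

*(a) Let $P_\pm$ be the law of the data given $\epsilon_1,\dots,\epsilon_N$ and $\epsilon_0=\pm1$. Then $\int\min(dP_+,dP_-)\ge e^{-x_0}$.*

*(b) Hide $\lfloor N/2\rfloor$ signs and reveal the others. For every $x>0$, the probability of guessing all hidden signs is at most*

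$$(x_0+1)/x+\exp\{-\lfloor N/2\rfloor e^{-x}/2\}.$$

*Proof.* Put $\theta=D/2$, so that $J(u)=\mathcal E_{u/4}(\pi)/4$. Put $\lambda=1+1/N$, $\tau=N+1$ and $\tau'=\lambda^2N=\tau+\lambda\le N+3$.

Let $Q$ be the law under which $Y_0=G_0$ and $Y_i=\lambda\epsilon_i\theta+G_i$ for $i\ge1$. With $S=\sum_{i\ge1}\epsilon_iY_i$,

$$h_\pm:=\log\frac{dQ}{dP_\pm}=\log\Lambda_{\tau'}(\lambda S)-\log\Lambda_\tau(S\pm Y_0).$$

Under $Q$, the matrix $\lambda S$ has the law of $\xi_{\tau'}$. Because $\lambda N=\tau$, each of $S\pm Y_0$ has the law of $\xi_\tau$. Therefore (A.1) gives

$$E_Qh_\pm=F(\tau')-F(\tau)\le\lambda J(\tau')/2.$$

Given $S$, the difference $h_+-h_-$ is an odd function of the standard Gaussian matrix $Y_0$. The Gaussian Poincaré inequality gives

$$E_Q(h_+-h_-)^2\le E_Q\|\nabla\log\Lambda_\tau(S+Y_0)+\nabla\log\Lambda_\tau(S-Y_0)\|^2\le4J(\tau).$$

Thus $h=\max(h_+,h_-)$ satisfies $E_Qh\le\lambda J(\tau')/2+\sqrt{J(\tau)}\le x_0$. Since $\int\min(dP_+,dP_-)=E_Qe^{-h}$, Jensen's inequality proves (a).

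For (b), the negative part of $h$ has mean at most $E_Qe^{-h_+}=1$. Hence $Q(h>x)\le y:=(x_0+1)/x$.

Let $a_q$ be the optimal probability of guessing $q$ hidden signs when the rest are revealed, with $a_0=1$. Let $p_\pm(e,\cdot)$ be the joint density of $e=(\epsilon_1,\dots,\epsilon_q)$, the signs $\epsilon_{q+1},\dots,\epsilon_N$ and the data, given $\epsilon_0=\pm1$. Revealing or hiding $\epsilon_0$ gives, respectively,

$$a_q=\frac12\int\left(\max_ep_++\max_ep_-\right),\qquad a_{q+1}=\frac12\int\max\left(\max_ep_+,\max_ep_-\right).$$

Let $\widehat e$ be the optimal guess of $e$ under $Q$. Evaluating both maxima at $\widehat e$ gives

$$a_q-a_{q+1}=\frac12\int\min\left(\max_ep_+,\max_ep_-\right)\ge\frac12E_Q\left[1\{\widehat e=e\}e^{-h}\right]\ge\frac{e^{-x}}2\{Q(\widehat e=e)-y\}.$$

Under $Q$, the hidden observations have amplitude $\lambda\ge1$. The revealed ones have total squared amplitude $\lambda^2(N-q)$, which is at least $N+1-q$ for $q\le N/2$. By rescaling and adding noise, we can therefore simulate the experiment that defines $a_q$. So $Q(\widehat e=e)\ge a_q$, and

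$$a_{q+1}-y\le(1-e^{-x}/2)(a_q-y).$$

Iterating proves (b). ∎

**Application to clustering.** Take identity covariance and $M_1=-M_2=D/2$, with $D\sim\pi$ and weights $w$ for these two clusters. Give any other clusters equal weights and deterministic means. Write $\mathcal E^+=\mathcal E_{(1+\eta)m}(\pi)$, with $\eta<1/2$. We claim that for large $n$, every clustering satisfies

$$E(\text{loss})\ge c\,e^{-(1+\eta)\mathcal E^+/8},\qquad P(\text{loss}=0)\le\frac{\mathcal E^+}{8\log n}+o(1),\tag{A.2}$$

where $c$ depends only on $\eta$ and $w$.

To prove the first bound, reveal all labels except $Z_i$. Rename the clustering to match the revealed labels as well as possible, and use it to guess $Z_i$. Let $\mathcal G_i$ be the event that all revealed class counts are within a factor $1\pm\eta/2$ of their means. On $\mathcal G_i\cap\{\text{loss}\le w/8\}$, this renaming is the one that defines the loss. Consequently,

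$$n^{-1}\sum_iP(\text{guess }i\text{ is wrong},\ \mathcal G_i)\le(1+8/w)\,E(\text{loss}).$$

On $\mathcal G_i$, the number $N$ of revealed observations in clusters 1 and 2 satisfies $(N+3)/4\le(1+\eta)m$. By Lemma 1(a), the conditional probability of a wrong guess is at least $we^{-x_0}$. Since $x_0\le(1+\eta)\mathcal E^+/8+C$ and $P(\mathcal G_i)\to1$, the first bound follows.

For the second bound, reveal which observations belong to clusters 1 and 2, and reveal about half of their signs. A clustering with zero loss then determines the other signs. Apply Lemma 1(b) with $x=\log n-\log\log n$.

Finally, let $K=2$ and write a clustering as signs $\widehat\epsilon_i$. Then $(1-2\,\text{loss})^2=n^{-2}\sum_{i,j}\widehat\epsilon_i\widehat\epsilon_j\epsilon_i\epsilon_j$. Conditioning on all signs except $\epsilon_i$ bounds the mean of each off-diagonal term by the total variation distance between $P_+$ and $P_-$. This distance is at most $1-e^{-x_0}$. Hence

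$$\mathcal E^+\to0\quad\Longrightarrow\quad E(\text{loss})\to1/2.\tag{A.3}$$

## Web Appendix B | The procedure and the proof of Theorem 1

**Lemma 2.** *There are $c,C>0$, depending only on $K,w,\eta$, with the following property. Suppose the list has at most $e^{cn}$ rules. Suppose that for each pair of clusters, given independent samples of size $n_0$ from them, some rule has margin at least $\mu$ with probability at least $1-\varepsilon$. Then for $n\ge C$, the procedure of Section 2.3 has risk at most*

$$C\left\{e^{-(1-\eta)\mu^2/8}+\varepsilon+e^{-cn}\right\}.$$

*Proof.* We may assume that $\mu$ exceeds a large constant. Consider one run of Steps II and III, and condition on the true labels $Z$. Except with exponentially small probability, $Z$ is among the labelings considered. The choice of $L$ leaves at least $n_0$ observations with each label outside each fold.

Fix a labeling $z$, a fold, a pair and a rule, and condition on the data outside the fold. If $B\ne0$, rescale it so that $\|U^{1/2}BV^{1/2}\|=1$. Inside the fold,

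$$\langle B,Y_i\rangle=\nu_{Z_i}+g_i,\qquad \nu_k=\langle B,M_k\rangle,$$

where the $g_i$ are independent standard normals. If label $k$ occurs $N_k$ times, then $N_kv_k^2$ is noncentral chi-squared, and so it stochastically dominates $\chi^2_{N_k-1}$. There are only $e^{O(n)}$ choices in all. Chi-squared tail bounds therefore give constants $C_1,c_1>0$ such that, with probability at least $1-e^{-n}$, every choice satisfies

$$\sum_ig_i^2\le C_1N,\qquad v:=\max(v_k,v_l)\ge c_1.\tag{B.1}$$

*A high score forces a nearly correct labeling.* Fix a small $\alpha\le w/(2K)$. In a given fold, say that label $k$ *meets* cluster $k'$ if they share at least $\alpha N$ observations. The average projection of these shared observations is within $\sqrt{C_1/\alpha}$ of $\nu_{k'}$. It is also within $v_k/\sqrt\alpha$ of $\bar x_k$. Thus

$$|\bar x_k-\nu_{k'}|\le T_0v/2,\qquad T_0=2(1+\sqrt{C_1}/c_1)/\sqrt\alpha.\tag{B.2}$$

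If two labels meet the same cluster, then $T\le T_0$ for every rule. Also, every label meets some cluster. So if $z$ has score above $T_0$, meeting is a bijection between labels and clusters in each fold. After renaming within folds, $z$ then differs from $Z$ in at most $K^2\alpha n$ places.

*For these labelings the score is accurate.* Fix a small $\delta>0$. For each single choice above, $P(v<1-\delta)\le e^{-c_2n}$, where $c_2>0$ does not depend on $\alpha$. Choose $\alpha$ so that there are at most $e^{c_2n/3}$ nearly correct labelings, and take $c\le c_2/3$. Except with exponentially small probability, $v\ge1-\delta$ holds for all of them.

Suppose the selected labeling has score $T^*>T_0$. By (B.2), the threshold in each comparison lies between the two true centers, at distance at least $(1-\delta)(T^*-T_0)/2$ from each. After renaming, the classifier has error at most

$$K\exp\{-(1-\delta)^2(T^*-T_0)^2/8\}.$$

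*The true labeling has a high score.* Except with probability $LK^2\varepsilon$, each fold and pair has a rule with margin at least $\mu$. The first such rule is determined by the data outside the fold. Except with exponentially small probability, it has $|\bar x_k-\nu_k|\le1$ and $v_k\le1+\delta$ for both labels. Hence $T^*\ge(\mu-2)/(1+\delta)$. For $\delta$ small, each $f_j$ has error at most $Ce^{-(1-\eta)\mu^2/8}\le w/20$.

*Assembly.* All the $f_j$ are independent of $J_0$. The correct renaming of $f_j$ disagrees with $f_1$ with probability at most $w/10$. Any other renaming disagrees with probability at least $w$. By Hoeffding's inequality, Step IV finds the correct renamings except with exponentially small probability. Every block is labeled by a classifier trained without it, which proves the lemma. ∎

**Proof of Theorem 1.** Whiten the data. The lower bound is (A.2), applied to priors approaching the infimum.

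For the upper bound, write $\mathcal E=\mathcal E_{(1-\eta)m}(\Theta)$ and $\rho=\sup_\Theta\|D\|$. We may assume $\mathcal E>2$. By (1), some estimator based on $\sqrt{(1-\eta)m}\,D+G$ satisfies

$$E\{2\langle\widehat D,D\rangle-\|\widehat D\|^2\}\ge\mathcal E-1\qquad\text{for all }D\in\Theta.$$

The expression in braces is at most the squared margin of $\widehat D$, which is at most $\rho^2$. Fix $D$, and let $\mathcal S$ be the set of noise matrices for which the squared margin is at least $\mathcal E-2$. Then $P(G\in\mathcal S)\ge\rho^{-2}$.

We now amplify this probability. Use Lemma 2 with $\eta/2$ in place of $\eta$. Two samples provide $X=\sqrt{n_0/2}\,D+G$. Put $\beta^2=2(1-\eta)m/n_0\le1-\eta/2$. Draw independent matrices $G^{(1)},\dots,G^{(I)}$, where $I=\lfloor e^{c_3n}\rfloor$ is a list size allowed by Lemma 2. Take as rules

$$\widehat D\left(\beta X+\sqrt{1-\beta^2}\,G^{(i)}\right),\qquad i=1,\dots,I.$$

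Given $G$, each rule independently succeeds with probability $q(G)=P(\beta G+\sqrt{1-\beta^2}\,G'\in\mathcal S\mid G)$.

The reverse hypercontractive inequality (Borell, 1982) states that $\|T_\beta f\|_{-u}\ge\|f\|_u$ for $f\ge0$ and $u=(1-\beta^2)/(1+\beta^2)$. Here $T_\beta$ is the Gaussian noise operator with correlation $\beta$. Taking $f=1_{\mathcal S}$ gives $E\,q(G)^{-u}\le\rho^2$, with $u\ge\eta/4$. Hence all rules fail with probability at most

$$P\{q(G)\le I^{-1/2}\}+e^{-\sqrt I}\le\rho^2I^{-u/2}+e^{-\sqrt I}.$$

This is exponentially small if $\rho\le e^{cn}$ with $c$ small. Apply Lemma 2 conditionally on the $G^{(i)}$, and average. ∎

## Web Appendix C | Performance of the filters

Assume (2) from now on. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. Failure probabilities $e^{-cp}$ and $e^{-cn}$ are of this order. All claims concern arbitrary sequences of parameters, so we may pass to subsequences. We assume $r\le p$, by transposing if needed, and that $a=\sqrt{p/r}$ converges.

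Put $W=G/\kappa$. We use the following standard facts (Bai and Silverstein, 2010). The squared singular values of $W$ follow the Marchenko–Pastur law on $[b-2,b+2]$, and the extreme ones converge to the endpoints. Hence all singular values are uniformly close to the corresponding quantiles, in probability. Moreover, $\kappa^{-2}\sum_j\sigma_j^2\,\delta_{\sigma_j^2-b}$ converges to the semicircle law. By Gaussian concentration, a fixed deviation of any one singular value has probability at most $e^{-cp}$.

Define $\psi(\theta)=(\theta^2+\theta^{-2}+b)^{1/2}$ for $\theta\ge1$, and $\psi(\theta)=\psi(1)$ for $\theta\le1$. Direct calculation gives

$$\theta\psi'(\theta)=\omega(\psi(\theta))=\sqrt{g(\theta^2)}.\tag{C.1}$$

The function $g$ is nondecreasing and convex. Indeed, for $t\ge1$ it equals $(x^2-4)/(x+b)$ at $x=t+1/t$. This expression is increasing and convex in $x\ge2$, and it vanishes at $x=2$.

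Write $C_k(X)=\varphi_k(XX^T-bI)X$.

**Lemma 3.** *Let $A$ be deterministic, with singular values $\theta_j$ and $\|A\|^2=o(p)$. Let $X=A+W$.*

*(a) If $q=o(p)$ and $\varepsilon>0$, then $\max_{j\le q}|\sigma_j(X)/\psi(\theta_j)-1|\le\varepsilon$ with probability at least $1-e^{-cp}$.*

*(b) If $\|A\|_{op}\le2$, then for fixed $k$ and $l$,*

$$E\langle C_k(X),A\rangle=\sum_j\theta_j^{2k+2}+o(\|A\|^2),\qquad E\langle C_k(X),C_l(X)\rangle=\kappa^2\{1_{k=l}+o(1)\}.$$

*Both parts remain true with $W'=H_1WH_2$ in place of $W$, where $H_1,H_2$ are deterministic and $\|H_i-I\|_{op}\to0$.*

*Proof.* Set to zero the singular values of $A$ below a level that tends to zero slowly. This changes $A$ by $o(1)$ in operator norm and leaves rank $q'=o(p)$.

For a matrix $X$, let $\widetilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Then $\widetilde A=O\Sigma O^T$. Here $O$ is block diagonal and holds $q'$ left and $q'$ right singular vectors, and $\Sigma$ has eigenvalues $\pm\theta_j$.

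Let $f$ be a fixed Lipschitz function. By orthogonal invariance, $Ef(\widetilde W)$ is block diagonal with two scalar blocks. These scalars converge by the Marchenko–Pastur law. For a unit vector $e$, the quantity $e^Tf(\widetilde W)e$ is an $O(p^{-1/2})$-Lipschitz function of $G$. Gaussian concentration and a net of size $9^{2q'}$ give

$$P\left\{\|O^T\{f(\widetilde W)-Ef(\widetilde W)\}O\|_{op}>\varepsilon\right\}\le e^{-cp}.\tag{C.2}$$

By modifying $f$ away from the spectrum, we may apply (C.2) to powers and to $f(x)=(\sigma-x)^{-1}$, for fixed $\sigma>\psi(1)$. In the latter case, call the two limiting scalars $y_1,y_2$, and put $\zeta=y_1y_2\in(0,1)$. The Marchenko–Pastur equations are $\sigma y_1=1+a\zeta$ and $\sigma y_2=1+\zeta/a$. Multiplying them gives

$$\sigma^2=b+\zeta+1/\zeta.\tag{C.3}$$

(a) Fix $\theta>1$ and take $\sigma=\psi(\theta)$, so that $\zeta=\theta^{-2}$. With probability at least $1-e^{-cp}$, the matrix $\mathcal R=(\sigma-\widetilde W)^{-1}$ is positive definite. By Sylvester's law of inertia, the number of singular values of $X$ above $\sigma$ equals the number of eigenvalues of $\Sigma\,O^T\mathcal RO$ above 1.

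By (C.2) and Ostrowski's theorem on congruences, these eigenvalues are within factors $1\pm C\varepsilon$ of $\pm\theta_j/\theta$. So $\sigma_j(X)>\psi(\theta)$ when $\theta_j$ exceeds $\theta$ by a fixed factor. Likewise, $\sigma_j(X)\le\psi(\theta)$ when $\theta_j$ is below $\theta$ by a fixed factor. Apply this on a fine finite grid of values $\theta>1$.

For very large $\theta_j$, use $|\sigma_j(X)-\theta_j|\le\|W\|_{op}$ and $\psi(\theta)/\theta\to1$. For $\theta_j$ near or below 1, the remaining lower bound is $\sigma_j(X)\ge\sigma_{q+q'}(W)\ge\psi(1)-\varepsilon$.

(b) Let $u_j,v_j$ be a pair of singular vectors of $A$. We may retain this pair in $O$, whatever the size of $\theta_j$. As formal series in $1/\sigma$,

$$O^T(\sigma-\widetilde X)^{-1}O=\left[\{O^T(\sigma-\widetilde W)^{-1}O\}^{-1}-\Sigma\right]^{-1}.$$

Each coefficient is a polynomial in $\Sigma$ and the matrices $O^T\widetilde W^iO$. By (C.2), the $(u_j,v_j)$ entry agrees, coefficient by coefficient and up to $o(1)$, with $\theta_j\zeta/(1-\theta_j^2\zeta)$. By (C.3) and the generating function of the $\varphi_k$, the same entry is

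$$u_j^T(\sigma^2-XX^T)^{-1}Xv_j=\sum_k\zeta^{k+1}\,u_j^TC_k(X)v_j.$$

All moments of $\|W\|_{op}$ are bounded. Comparing coefficients therefore gives

$$E\,u_j^TC_k(X)v_j=\theta_j^{2k+1}+o(1).$$

This also holds for the original $A$, uniformly in $j$. It remains uniform if $\theta_j$ is replaced by any value in $[0,2]$.

With the other singular values fixed, the error is a polynomial in $\theta_j$ of bounded degree. It vanishes at $\theta_j=0$, by symmetry under the reflection $u_j\mapsto-u_j$. Its coefficients tend to zero, so it is $o(1)\theta_j$. Multiplying by $\theta_j$ and summing proves the first formula. The second follows from the semicircle limit and the orthonormality of the $\varphi_k$, since $A$ does not affect the limiting spectrum.

Finally, $\|W'-W\|_{op}\le o(1)\|W\|_{op}$. This transfers (a) and the second formula of (b) to $W'$. For the first formula, $EC_k(W')=0$ by symmetry, so

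$$E\langle C_k(A+W'),A\rangle=\int_0^1E\,\frac d{du}\langle C_k(uA+W'),A\rangle\,du.$$

The integrand is a sum of traces containing two factors $A$ or $A^T$. Every other factor is $uA+W'$ or its transpose. Replacing $W'$ by $W$ changes its mean by $o(\|A\|^2)$. ∎

**Lemma 4.** *Let $t$ be bounded away from 1, with $st\kappa^2\ge n$. Let $\|A\|_{(s)}^2\ge st$ and $X=A+W'$, with $W'$ as in Lemma 3. For each $\varepsilon>0$ there is $k_0$ such that, with overwhelming probability, one of the filters satisfies*

$$\langle B,A\rangle^2/\|B\|^2\ge(1-\varepsilon)\gamma(t)/\kappa^2.$$

*Proof.* Call the left side the value of the filter, and put $S=\|A\|^2$. We first record three estimates, each of which holds with overwhelming probability.

*(i) The filter $B=X$.* The variable $\langle W',A\rangle$ is normal with variance $(1+o(1))S/\kappa^2$, and $S\kappa^2\ge n$. Also, $\|W'\|^2/\kappa^2$ concentrates at 1. Hence the value is at least $(1-\varepsilon/2)S^2/(S+\kappa^2)$. This expression increases with $S$.

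*(ii) Truncation at rank $s$.* Here

$$\langle B,A\rangle/\|B\|\ge\|X\|_{(s)}-\sqrt s\,\|W'\|_{op}\ge\sqrt{st}-C\sqrt s.$$

*(iii) Shrinkage at rank $q$.* Suppose $S=o(p)$ and $q=o(p)$, and that $\bar t=\|A\|_{(q)}^2/q$ stays above a constant larger than 1. We claim that the value is at least $(1-\varepsilon)q\,g(\bar t)$.

The weights $\omega_j=\omega(\sigma_j(X))$ are nonnegative and nonincreasing. For $\delta\in(0,1)$, von Neumann's trace inequality applied to $\langle B,X-\delta A\rangle$ gives

$$\langle B,A\rangle\ge\sum_{j\le q}\omega_jd_j,\qquad d_j=\frac{\sigma_j(X)-\sigma_j(X-\delta A)}\delta.$$

Fix $\varepsilon'>0$. Choose $\delta$ small, and apply Lemma 3(a) to $A$ and $(1-\delta)A$ with a much smaller tolerance. By (C.1) and the uniform continuity of $\psi'$ and $\omega$, both $\omega_j$ and $d_j$ are within $\varepsilon'(1+\theta_j)$ of $\sqrt{g(\theta_j^2)}$. Thus $\sum\omega_jd_j$ and $\|B\|^2$ are both within $C\varepsilon'q(1+\bar t)$ of $\sum_{j\le q}g(\theta_j^2)$. By convexity, this sum is at least $q\,g(\bar t)\ge cq(1+\bar t)$. The claim follows.

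We now pass to a subsequence on which $t$ and $S/p$ converge in $[0,\infty]$.

If $t\to\infty$, use (ii) and $g(t)\le t$. If $t$ has a finite limit above 1, use (iii) with $q=s$ when $S=o(p)$. Otherwise (i) gives a value of at least $cp\gg s$.

If $t\to0$, use (i) with $S\ge st$. If $t$ has a limit in $(0,1)$, estimate (i) still suffices when $S\ge st/\sqrt{1-t^2}$.

It remains to treat a limit in $(0,1)$ with $S=O(s)$. Write $A=A_0+A_1$, where $A_1$ holds the singular values above 2. If $\|A_1\|^2\ge cs$, apply (iii) with $q=\operatorname{rank}A_1$. The value is then at least $c's\gg s^2/\kappa^2$. So we may assume $\|A_1\|^2=o(s)$.

Use the Chebyshev filter $B(\cdot)$. It is bounded in operator norm. It is also Lipschitz in Frobenius norm, because it applies an odd Lipschitz function to $\widetilde X$. Put $B_0=B(A_0+W')$. Then $\|B(X)-B_0\|=o(\sqrt s)$. The nuclear norm of $A_1$ is at most $\|A_1\|^2$, so

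$$\langle B(X),A\rangle=\langle B_0,A_0\rangle+o(s).$$

The cap in the filter is inactive at $A_0+W'$, except with probability $e^{-cp}$. We have $\|A_0\|_{(s)}^2\ge st-o(s)$. Lemma 3(b) and Jensen's inequality therefore give

$$E\langle B_0,A_0\rangle\ge st\sum_{k\le k_0}t^{2k}-o(s),\qquad E\|B_0\|^2=\kappa^2\left\{\sum_{k\le k_0}t^{2k}+o(1)\right\}.$$

As functions of $G$, the quantities $\langle B_0,A_0\rangle$ and $\|B_0\|$ have Lipschitz constants $O(\sqrt{s/p})$ and $O(p^{-1/2})$. Both thus concentrate in relative terms, with overwhelming probability. The value is at least $(1-\varepsilon/2)s^2t^2\kappa^{-2}\sum_{k\le k_0}t^{2k}$. Take $k_0$ large. ∎

## Web Appendix D | The least favorable prior

The next inequality saves a factor of two over the usual second moment bound. It is a consequence of the convexity theorem of Chen (2023), and we include a short proof by stochastic control.

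**Lemma 5.** *In the notation of Web Appendix A, $2F(1)\le\log E\exp\langle\theta,\theta'\rangle$, where $\theta'$ is an independent copy of $\theta$.*

*Proof.* Put $\ell=\log\Lambda_1$ and $\Xi=\int_0^1\widehat\theta_u\,du$. Then $\xi_1=\overline{\mathsf B}_1+\Xi$, where the innovation process $\overline{\mathsf B}$ is a Brownian motion in the filtration of $\xi$.

Adding an adapted drift to a Brownian motion gives a law whose relative entropy is at most half the expected energy of the drift (Lehec, 2013). Thus $\xi_1+\Xi=\overline{\mathsf B}_1+2\Xi$ has relative entropy at most $2\int_0^1J=4F(1)$ with respect to the law of $G$.

Convexity of $\ell$ and the martingale property give

$$E\ell(\xi_1+\Xi)\ge E\ell(\xi_1)+E\langle\widehat\theta_1,\Xi\rangle=F(1)+\int_0^1J=3F(1).$$

The variational formula for relative entropy now yields $\log Ee^{2\ell(G)}\ge6F(1)-4F(1)$. Finally, $Ee^{2\ell(G)}=E\exp\langle\theta,\theta'\rangle$. ∎

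Let $\pi^*$ be the law of $D=(\Delta/\sqrt s)\,O_1O_2^T$, where $O_1$ and $O_2$ are independent uniform orthonormal $s$-frames in $\mathbb R^r$ and $\mathbb R^p$.

**Lemma 6.** *If $t$ is bounded away from 1, then $\mathcal E_m(\pi^*)\le(1+o(1))\Gamma$.*

*Proof.* Put $A=\sqrt t\,O_1O_2^T$, $X=A+W$ and $\widehat A=E(A\mid X)$. We must show that

$$\mathcal J(t):=\kappa^2E\|\widehat A\|^2\le(1+o(1))\gamma(t).$$

If $t\to\infty$, this follows from $\|\widehat A\|^2\le st$ and $g(t)\sim t$.

*Case 1: $t$ has a finite limit above 1.* The matrix $\widehat A$ is the gradient of a convex, orthogonally invariant function of $X$. It therefore has the singular vectors of $X$, with nonnegative weights $\omega_1\ge\omega_2\ge\cdots$ in the same order (Lewis, 1995). By convexity of the nuclear norm, $\sum_j\omega_j\le s\sqrt t$. Von Neumann's inequality gives

$$\langle\widehat A,A\rangle\le\sum_j\omega_jd_j,\qquad d_j=\frac{\sigma_j(X+\delta A)-\sigma_j(X)}\delta\le\sqrt t.$$

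Fix $\varepsilon>0$ and take $\delta$ small. By Lemma 3(a) and (C.1), $\max_{j\le s}d_j\le\sqrt{g(t)}+\varepsilon$ with probability tending to one.

For $j>s$, we have $\sigma_j(X+\delta A)\le\sigma_{j-s}(W)$ and $\sigma_j(X)\ge\sigma_j(WO_2^\perp)$, where $O_2^\perp$ completes $O_2$ to an orthogonal matrix. Since $s=o(p)$, both bounds are uniformly close to the same Marchenko–Pastur quantile. Hence $\max_{j>s}d_j\le\varepsilon$ with probability tending to one. By the Cauchy–Schwarz inequality,

$$E\|\widehat A\|^2=E\langle\widehat A,A\rangle\le\{\sqrt{g(t)}+\varepsilon\}\left(sE\|\widehat A\|^2\right)^{1/2}+\varepsilon s\sqrt t+o(s).$$

Letting $\varepsilon\to0$ gives $E\|\widehat A\|^2\le(1+o(1))s\,g(t)$.

*Case 2: $t$ has a limit in $[0,1)$.* Let $\mathcal F(t)$ be the relative entropy of the law of $X$ with respect to that of $W$. By (A.1),

$$\mathcal F(t)=\int_0^t\frac{\mathcal J(u)}{2u}\,du,$$

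and the integrand is nondecreasing. Put $\mathcal F_0(t)=-(s^2/4)\log(1-t^2)$, so that $2t\mathcal F_0'(t)=\gamma(t)$.

We first bound $\mathcal F$ from below. For any function $B$ of $X$, the Cauchy–Schwarz inequality gives $E\|\widehat A\|^2\ge(E\langle B,A\rangle)^2/E\|B\|^2$. At signal level $u$, take $B=\sum_{k\le k_0}u^kC_k(X)$. Lemma 3(b), with $k_0$ arbitrarily large, gives $\mathcal J(u)\ge(1-o(1))\gamma(u)$ uniformly in $0<u\le t$. Hence $\mathcal F(t)\ge(1-o(1))\mathcal F_0(t)$.

For the upper bound, Lemma 5 gives

$$2\mathcal F(t)\le\log E\exp\{t\sqrt{rp}\,\langle O_1^TO_1',O_2^TO_2'\rangle\},$$

where primes denote independent copies. Realize $O_1'$ and $O_2'$ as the orthonormal polar factors of independent Gaussian matrices $G_1\in\mathbb R^{r\times s}$ and $G_2\in\mathbb R^{p\times s}$. By invariance, $E(G_i\mid O_i')=c_iO_i'$, where $c_i$ is the expected average singular value of $G_i$. In particular, $c_1\ge\sqrt r-\sqrt s$ and $c_2\ge\sqrt p-\sqrt s$.

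By the conditional Jensen inequality, the expectation above is at most

$$E\exp\left\{\frac{t\sqrt{rp}}{c_1c_2}\langle O_1^TG_1,O_2^TG_2\rangle\right\}=\left(1-\frac{t^2rp}{c_1^2c_2^2}\right)^{-s^2/2}.$$

Thus $\mathcal F(t)\le(1+o(1))\mathcal F_0(t)$. The same bound holds at $(1+\delta)t$ for small fixed $\delta>0$. Monotonicity of the integrand now gives

$$\frac\delta2\mathcal J(t)\le\mathcal F((1+\delta)t)-\mathcal F(t)\le\mathcal F_0((1+\delta)t)-\mathcal F_0(t)+o(s^2t^2).$$

Divide by $\delta\gamma(t)/2$, let $n\to\infty$, and then let $\delta\to0$. ∎

## Web Appendix E | Proofs of the remaining results

Because $t$ is bounded away from 1, multiplying $m$ or $t$ by $1+O(\eta)$ multiplies $\Gamma$ by $1+O(\eta)$ for small $\eta$. It therefore suffices to prove the exponents up to factors $1+O(\eta)$.

**Proof of Theorem 2.** For (a), use the prior $\pi^*$ in Web Appendix A. If $K\ge3$, take the other means to be distinct, sufficiently large multiples of a fixed nonzero matrix. The resulting mixtures lie in $\mathcal P(s,\Delta)$. Combine (A.2) and (A.3) with Lemma 6 at sample size $(1+\eta)m$.

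For (b), we use the spectral error bound for the matrix normal model in Franks *et al.* (2021, Theorem 2.7). Suppose $1<r\le p$, and that we have $N\ge C(p/r)\max(\log p,\log^2r)$ centered observations. Then, with probability at least $1-e^{-cr}$, both suitably normalized maximum likelihood factors have relative spectral error $O(\sqrt{p/(Nr)}\,\log r)$.

Centering the first sample leaves the equivalent of $n_0-1$ such observations, independent of both sample means. By (2), the error is $o(1)$.

Condition on accurate estimates $\widehat U,\widehat V$. Up to orthogonal factors, which commute with the filters,

$$X=A+H_1WH_2,\qquad A=\kappa^{-1}\sqrt{n_0/2}\;H_1D_{kl}H_2,\qquad\|H_i-I\|_{op}=o(1).$$

Thus $\|A\|_{(s)}^2\ge st_1$ with $t_1=(1-2\eta)t$. For large $n$ we have $\Delta^2\ge\Gamma\to\infty$, so $st_1\kappa^2\ge n$. The rule associated with a filter $B$ has squared margin

$$(1+o(1))\,\frac{2\kappa^2}{n_0}\,\frac{\langle B,A\rangle^2}{\|B\|^2}.$$

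Apply Lemma 4 at $t_1$, with $\varepsilon=\eta$. With overwhelming probability, some rule has squared margin at least $(1-O(\eta))\Gamma$. This is uniform over the class, since Lemma 4 applies to every sequence of parameters. The list has at most $2p+1=e^{o(n)}$ rules, so Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** The probability of a nonzero loss is at most $n$ times the risk. So for $t$ bounded away from 1, Theorem 2(b) gives exact recovery when $\liminf\Gamma/(8\log n)>1$. By (A.2) and Lemma 6, exact recovery is impossible when $\limsup\Gamma/(8\log n)<1$.

The classes decrease as $\Delta$ grows. We may therefore take $t=(1\pm\eta)t_-t_+$ and reduce $\eta$ as needed. Note that $\gamma(t)/t$ increases on each of $(0,1)$ and $(1,\infty)$. Pass to a subsequence on which $s^2/(m\log n)$ and $t_+$ converge in $[0,\infty]$.

Suppose first that $s^2/(m\log n)$ has a nonzero limit. Since $s=o(p)$, we have $t_+\to1$, while $t_-$ stays below a constant less than 1. As $\gamma(t_-)=8m\log n$, both conclusions follow for small $\eta$.

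Suppose instead that $s^2/(m\log n)\to0$, so that $t_-\to1$. The upper bound follows from $\gamma(t_+)=8m\log n$. So does the lower bound, for small $\eta$, if the limit of $t_+$ exceeds 1. If $t_+\to1$, the lower value of $t$ tends to $1-\eta$, and then $\Gamma=O(s^2/m)=o(\log n)$. This proves (a).

Under the assumptions of (b), both $t_-$ and $t_+$ tend to 1. Below the threshold, $\Gamma=O(s^2/n)\to0$, and Theorem 2(a) applies. ∎

**Proof of Theorem 3.** Whiten the data, and write $D=D_{12}$. Keep Steps I and IV of Section 2.3, but build each classifier as follows. Split the available observations into a pilot part and a validation part, each of size $\lfloor\eta n/8\rfloor$, and a training part containing the rest. All estimates below hold with overwhelming probability.

*A rough direction.* Vectorize and center the pilot observations. In an orthonormal basis of contrasts, they form a matrix $\mathbf c\operatorname{vec}(D)^T+G$ with $rp$ columns and $\|\mathbf c\|^2\asymp n$. Let $v$ be its leading right singular vector, viewed as an $r\times p$ matrix.

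Multiplying on the left by $\mathbf c^T/\|\mathbf c\|$ shows that the top singular value is at least $(\|\mathbf c\|^2\Delta^2+rp)^{1/2}-C\sqrt n$. Also, $\|G\|_{op}\le\sqrt{rp}+C\sqrt n$. Hence

$$\|\mathbf c\|\,|\langle v,D\rangle|\ge(\|\mathbf c\|^2\Delta^2+rp)^{1/2}-\sqrt{rp}-2C\sqrt n.$$

The assumption on $\Delta$ gives $|\langle v,D\rangle|\to\infty$. Within each of the other two parts, split the projections $\langle v,Y_i\rangle$ at their sample mean. This assigns provisional labels, of which a fraction $o(1)$ are wrong.

*Filtering.* Take $n_0$ training observations with each provisional label. Multiply the difference of their means by $\sqrt{n_0/2}$, and add $v$ times an independent standard normal.

The provisional labels depend on the training noise only through its components along $v$. Conditionally on these components, on $v$ and on the true labels, the resulting matrix therefore has the law of

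$$\sqrt{n_0/2}\,D'+G,\qquad D'=\pm(1-o(1))D+\chi v.$$

The Cauchy–Schwarz inequality gives $|\chi|\le C$. Since $\Delta\to\infty$, we have $\|D'\|_{(s)}\ge(1-o(1))\Delta$. Divide by $\kappa$ and apply Lemma 4. Some filter then has margin at least $(1-O(\eta))\sqrt\Gamma$ for $D'$. Its margin for $D$ is smaller by at most $C$.

*Validation.* Scale each nonzero filter output to unit norm. Compute the medians of the validation projections in the two provisional classes. Choose the filter with the largest gap between the medians, and threshold at their midpoint.

The filters are independent of the validation part, so the first bound in (B.1) holds for all of them. Each median is therefore within a constant of the corresponding true center. The classifier has error at most $\exp\{-(1-O(\eta))\Gamma/8\}$, and assembly proceeds as in Lemma 2.

Finally, suppose $s/\sqrt n\to\infty$ and $\Gamma\to\infty$, so that $\Delta\to\infty$. If $t<1$, then $n\Delta^4/p^2\asymp\Gamma\to\infty$. If $t>1$, then $\Delta^2\ge csp/n\gg p/\sqrt n$. In both cases the condition on $\Delta$ holds. ∎
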